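\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IS}{\mathrm{IS}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Convergence Threshold for Leaky V-trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leaky V-trace (Zahavy et al., 2020) is an $n$-step off-policy operator with two
leak coefficients, $\alpha_\rho$ for the TD errors and $\alpha_c$ for the traces.
It was stated to be a contraction when $\alpha_\rho\ge\alpha_c$, but the proof
needs the opposite ordering, under which traces never exceed the TD weights.
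In this paper, we find how far past that ordering the operator still converges.
For $\lambda=1$, equal truncation levels of at least one, and coefficients bounded
away from $0$ and $1$, the threshold for $\alpha_\rho-\alpha_c$ is of order
$(\log n/n)^{2/3}$. Below a small multiple of this quantity, the operator converges
on every finite MDP, for every pair of policies and every discount $\gamma$, at
rate $1-\Omega(1-\gamma)$, although it may expand the sup-norm. Above a large
multiple, it diverges on an MDP with two actions. We also compute the exact
worst-case sup-norm modulus for all leak coefficients and all $\lambda$.
\end{abstract}

\section{Introduction}
Multi-step off-policy operators weight each temporal difference (TD) error by a
coefficient $\rho$ and carry it backward through a product of traces $c$. Their
convergence theory rests on the inequality $c\le\rho$, which makes the operator
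monotone and hence a sup-norm contraction. This argument covers Retrace
\citep{munos}, V-trace \citep{impala}, their $n$-step and finite-sample versions
\citep{chen20,chen21}, and history-dependent traces \citep{daley}; the last paper
asks whether its form of the inequality is necessary.

Guarantees are also known without this inequality. Q($\lambda$) converges when the
two policies are within $\ell_1$ distance $(1-\gamma)/(\lambda\gamma)$
\citep{haru}, and \citet{ok} enlarge this radius for the $n$-step operator. Both
radii vanish as $\gamma\to1$. For a given MDP, \citet{tang} express the sup-norm
modulus of a general TD weighting as the $\ell_1$ norm of a residual. All of these
results work in the sup-norm.

The question matters for the Self-Tuning Actor-Critic (STAC) of \citet{stac},
which learns the coefficients of its leaky V-trace operator. Theorem~1 of that
paper asserts contraction for $\alpha_\rho\ge\alpha_c$, and a variant of the agent
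that learns the two coefficients separately is reported to be in this region
$91.2\%$ of the time. However, with equal truncation levels and $\lambda=1$, the
ordering $\alpha_\rho>\alpha_c$ gives $c>\rho$ on every truncated action. The
monotonicity argument therefore does not apply. The main STAC agent ties the two
coefficients and is not affected.

We prove three results. \textbf{First,} the $n$-step operator converges whenever
$\alpha_\rho-\alpha_c$ is at most a constant times $(\log n/n)^{2/3}$. This margin
does not depend on the discount, the policies or the size of the MDP. We know of no
earlier guarantee of this kind for an $n$-step operator with $c>\rho$.
\textbf{Second,} the margin is optimal up to a constant factor, including the
logarithm. \textbf{Finally,} we replace the sup-norm bound of \citet{stac} by the
exact worst-case modulus, with no ordering assumed.

\section{Background}
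A \emph{problem} consists of a finite MDP with states $\mathcal X$ and transition
kernel $P$, a discount $\gamma\in[0,1)$, a target policy $\pi$, and a behaviour
policy $\mu$ that is positive wherever $\pi$ is. Let $\IS=\pi(a|x)/\mu(a|x)$. For
$\alpha_\rho,\alpha_c,\lambda\in[0,1]$ and $\bar\rho,\bar c>0$, the leaky weights are
\[
\rho=\alpha_\rho\min(\bar\rho,\IS)+(1-\alpha_\rho)\IS,\qquad
c=\lambda\big(\alpha_c\min(\bar c,\IS)+(1-\alpha_c)\IS\big),
\]
and the operator is
\[
\cR_nV(x)=V(x)+\E_\mu\Big[\sum_{t=0}^{n-1}\gamma^t\Big(\prod_{i<t}c_i\Big)
\rho_t\big(r_t+\gamma V(x_{t+1})-V(x_t)\big)\,\Big|\,x_0=x\Big].
\]
Let $\tilde V$ be the value function of the policy
$\pi_{\bar\rho,\alpha_\rho}\propto\mu\rho
=\alpha_\rho\min(\bar\rho\mu,\pi)+(1-\alpha_\rho)\pi$. As \citet{stac} show, its
Bellman equation gives each weighted TD error conditional mean zero, so
$\cR_n\tilde V=\tilde V$ for all parameters. The issue is whether this fixed point
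attracts the iterates.

\textbf{Matrix form.}
Put $P_\rho(x,y)=\sum_a\mu(a|x)\rho(x,a)P(y|x,a)$, define $P_c$ in the same way, and
let $D=\diag(P_\rho\one)$. Then $\cR_nV-\tilde V=M_n(V-\tilde V)$ with
$M_n=I-\sum_{t<n}(\gamma P_c)^t(D-\gamma P_\rho)$. Equivalently,
\begin{equation}\label{eq:rec}
M_0=I,\qquad M_m=\gamma P_cM_{m-1}+H,\qquad H=I-D+\gamma(P_\rho-P_c).
\end{equation}
The iterates converge to $\tilde V$ from every start if and only if the spectral
radius $\spr(M_n)$ is below one. If $c\le\rho$, then $H$ and $M_n$ are nonnegative,
and the row sums give the usual bound
\begin{equation}\label{eq:mono}
\|M_n\|_\infty=1-(1-\gamma)\min_x\sum_{t<n}\big[(\gamma P_c)^tD\one\big](x)
\le1-(1-\gamma)(1-\alpha_\rho).
\end{equation}
Since $\rho=\IS-\alpha_\rho(\IS-\bar\rho)_+$ decreases in $\alpha_\rho$, this applies
when $\bar\rho\ge\bar c$ and $\alpha_\rho\le\alpha_c$.

\textbf{Notation.} Throughout,
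\[
\alpha=\alpha_\rho,\quad u=1-\alpha_\rho,\quad v=1-\alpha_c,\quad
\epsilon=\alpha_\rho-\alpha_c=v-u,\quad \eta_n=(\log n/n)^{2/3}.
\]
When $\bar\rho=\bar c$, we split the transition matrix of $\pi$ as $A+B$, where $A$
weights actions by $\min(\bar\rho\mu,\pi)$ and $B$ by $(\pi-\bar\rho\mu)_+$. We call
$b=B\one\in[0,1)^{\mathcal X}$ the \emph{excess}. Then
\begin{equation}\label{eq:AB}
P_\rho=A+uB,\qquad P_c=\lambda(A+vB),\qquad D=I-\alpha\diag(b),
\end{equation}
and for $\lambda=1$ we have $H=\alpha\diag(b)-\gamma\epsilon B$.

\section{Convergence of leaky V-trace}

\subsection{The sup-norm}
We start with the norm and the coverage assumption used by \citet{stac}, at the
truncation levels used in STAC.

\begin{proposition}\label{prop:sup}
Let $\bar\rho=\bar c=1$ and $\beta\in(0,1]$, and fix any
$\alpha_\rho,\alpha_c,\lambda,\gamma$. With all maxima taken over $\{0,1-\beta\}$,
define $g_1(b)=\gamma(1-\alpha b)$ and
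\begin{align*}
g_{m+1}(b)={}&\gamma(1-b)\max_{b'}\big\{1-\lambda(1-\alpha b')+\lambda g_m(b')\big\}\\
&+\gamma b\max_{b'}\big\{|u-\lambda v(1-\alpha b')|+\lambda v\,g_m(b')\big\}.
\end{align*}
Over all problems with discount $\gamma$ and $\E_\mu[\min(1,\IS)\,|\,x]\ge\beta$ for
all $x$, the supremum of $\|M_n\|_\infty$ equals $\max_b\{\alpha b+g_n(b)\}$.
\end{proposition}

The proof is in Section~\ref{sec:supproof}. For $\lambda v\le u$,
Eq.~\eqref{eq:mono} shows that this supremum is
\[
1-(1-\gamma)(\alpha_\rho\beta+1-\alpha_\rho)
\sum_{t<n}\big(\gamma\lambda(\alpha_c\beta+1-\alpha_c)\big)^t .
\]
The constant of \citet{stac} keeps only the term $t=0$. This special case is the
leaky analogue of the V-trace bound of \citet{chen20}.

For $\alpha_\rho>\alpha_c>0$ and $\lambda=\bar\rho=\bar c=1$, sup-norm contraction
fails at large discounts. Take three states $x\to y\to w$, with $w$ absorbing and
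two actions that have the same effect. Let $\mu$ be uniform, and let $\pi$ be
uniform at $y$ and deterministic at $x$ and $w$. For $2\le n\le\infty$ we have
$M_n(x,y)=-\gamma\epsilon/2$, while row $x$ sums to at least
$1-(1-\gamma)(2+2/\alpha_c)$. Hence
\[
\|M_n\|_\infty\ge1+\gamma\epsilon-(1-\gamma)(2+2/\alpha_c),
\]
which exceeds one for $\gamma$ near one. This is a counterexample to the published
sup-norm statement.

\subsection{Beyond the sup-norm}
An operator that expands the sup-norm may still converge. Our main result says when
it does. We take $\lambda=1$, as in the formal theorem of \citet{stac}. The
quantifiers are spelled out, and the proof is given, in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
Let $\bar\rho=\bar c\ge1$ and let $\alpha_\rho,\alpha_c$ be bounded away from $0$ and
$1$. If $\alpha_\rho-\alpha_c$ is at most a small multiple of $(\log n/n)^{2/3}$, then
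on every problem $\cR_n$ is a contraction in some norm, with modulus
$1-\Omega(1-\gamma)$ and fixed point $\tilde V$. If $\alpha_\rho-\alpha_c$ is at
least a large multiple of $(\log n/n)^{2/3}$, then on some problem the iterates of
$\cR_n$ diverge exponentially.
\end{theorem}

The order $1-\gamma$ of the rate cannot be improved: the absorbing state $w$ above
contributes an eigenvalue of at least $1-2(1-\gamma)/\alpha_c$. The divergence result
holds for all $\bar\rho,\bar c\ge1$. Together with Eq.~\eqref{eq:mono}, it identifies
the coefficients that are safe at every trajectory length.

\begin{corollary}
Let $\lambda=1$, $\bar\rho\ge\bar c\ge1$ and $\alpha_\rho,\alpha_c\in(0,1)$. Leaky
V-trace converges on every problem for every $n$ if and only if
$\alpha_\rho\le\alpha_c$.
\end{corollary}

\textbf{Outline of the proof.}
For convergence, we turn the eigenvalue equation into an identity for a Dirichlet
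form with complex phases. The phase of a path records how many blocks of $n$ steps
it spans. The negative entries of $H$ contribute an error whenever a leak is followed
by a certain inversion of the step count modulo $n$. We bound these errors by the
energy of triangles whose phases are inconsistent. Comparing Dirichlet forms along
short paths is the method of \citet{dsc}, and such \emph{frustrated} cycles are a
standard tool for magnetic Laplacians \citep{lange}.

For divergence, we build a cyclic MDP out of stages that depend on an integer $N$.
Each stage gains a fraction of order $\epsilon N^{-4}$ of the error and loses
$O(N^{-6})$, provided that $N^3\lesssim n/\log n$. The gain dominates once
$\epsilon\gtrsim N^{-2}$, which gives the exponent $2/3$.

\section{Summary}
We showed that $n$-step leaky V-trace converges beyond the condition $c\le\rho$,
uniformly over problems, and that the available margin has order
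$(\log n/n)^{2/3}$. Our results concern the expected tabular operator with fixed
parameters. The norm in Theorem~\ref{thm:main} depends on the problem, and we did not
optimize the constants. The sharp margin for $\lambda<1$ or $\bar c<\bar\rho$ is not
determined here.

\section{Broader Impact}
This work is theoretical. It suggests that an agent which learns both leak
coefficients should either enforce $\alpha_\rho\le\alpha_c$ or limit their difference
according to the trajectory length. It gives no guarantee under function
approximation.

\clearpage
\section{Analysis of the threshold}\label{sec:analysis}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
For every $\theta\in(0,1/2)$ there are constants $k_1,k_2,k_3>0$ such that the
following holds for $\lambda=1$, all $n\ge2$ and all
$\alpha_\rho,\alpha_c\in[\theta,1-\theta]$.
\begin{enumerate}
\item[(a)] If $\bar\rho=\bar c>0$ and $\alpha_\rho-\alpha_c\le k_1\eta_n$, then every
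problem satisfies $\spr(M_n)<\varrho:=1-k_2(1-\gamma)$. Thus $\cR_n$ is a
$\varrho$-contraction in the norm $\sup_{k\ge0}\varrho^{-k}\|M_n^k\,\cdot\,\|_\infty$,
and $\tilde V$ is its unique fixed point.
\item[(b)] If $\bar\rho,\bar c\ge1$ and $\alpha_\rho-\alpha_c\ge k_3\eta_n$, then some
problem with two actions satisfies $\spr(M_n)>1$.
\end{enumerate}
\end{theorem}

Below, $C$ and the constants in $O(\cdot)$ depend only on $\theta$, and $C$ may change
from line to line. Sections~\ref{sec:process}--\ref{sec:proofa} prove (a), and
Section~\ref{sec:proofb} proves (b). In (a) we take $k_1\le\theta^2/4$ and
$k_2\le\theta/2$. The case $\epsilon\le0$ then follows from Eq.~\eqref{eq:mono}, so we
assume $0<\epsilon\le k_1\eta_n$. Since $\eta_n<1$, this gives
\begin{equation}\label{eq:q}
q:=v/\sqrt u=\sqrt u+\epsilon/\sqrt u\le1-\theta/4 .
\end{equation}

\subsection{A continuous-time representation}\label{sec:process}
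Until Section~\ref{sec:proofa}, let $A,B$ be any nonnegative matrices on a finite set
such that $A+B$ is stochastic, all entries of $A$ are positive, and $b=B\one\ne0$. Let
$S=\{x:b(x)>0\}$ and $\hat B(x,y)=B(x,y)/b(x)$ for $x\in S$. Fix $z\in\mathbb C$ with
$|z|=1$. For $\phi:S\to\mathbb C$, extend $b\phi$ by zero and define
\[
F\phi=\sum_{m\ge0}z^{-1-\lfloor m/n\rfloor}(A+vB)^m(b\phi),\qquad
K\phi=\alpha F\phi-\epsilon\hat BF\phi\quad\text{on }S.
\]
The series converges because $A+vB$ is positive, substochastic and not stochastic.

Consider the following process. From $x\in S$ it makes an ordinary move to $y$ at rate
$A(x,y)/b(x)$, and a \emph{leak} to $y$ at rate $u\hat B(x,y)$. From $x\notin S$ it
moves instantly according to $A$. Let $X_t\in S$ be its right-continuous position. Let
$G_t$ count all moves up to time $t$, including leaks, instant moves and moves from a
state to itself. Let $N_t$ count the leaks, whose times $\sigma_1<\sigma_2<\cdots$ form
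a Poisson process of rate $u$. We use the compensation formula: the expected sum of a
predictable process over the leak times is $u$ times its expected time integral.

At $x\in S$, the total rate plus $\alpha$ equals $1/b(x)$. With time discounted at rate
$\alpha$, the holding time at $x$ therefore has mean $b(x)$, and the next ordinary move
and leak have weights $A(x,y)$ and $uB(x,y)$. The same is true for $x\notin S$.
Induction on $m$ gives
\[
\int_0^\infty e^{-\alpha t}\,\E_x\big[(v/u)^{N_t}\one\{G_t=m\}\phi(X_t)\big]dt
=\big[(A+vB)^m(b\phi)\big](x),
\]
and so
\begin{equation}\label{eq:F}
F\phi(x)=\int_0^\infty e^{-\alpha t}\,
\E_x\big[(v/u)^{N_t}z^{-1-\lfloor G_t/n\rfloor}\phi(X_t)\big]dt .
\end{equation}

The chain $X$ is irreducible on $S$. From now on $\E$ refers to the stationary process,
for which $G_0=0$, and $\langle f,g\rangle=\E[\bar f(X_0)g(X_0)]$. Fix $\phi$ with
$\langle\phi,\phi\rangle=1$ and write $\phi_t=\phi(X_t)$. For $t\le t'$, define the
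\emph{lag} $\ell(t,t')\in\{1,\dots,n\}$ by $\ell(t,t')\equiv G_t-G_{t'}\pmod n$, and put
\[
\zeta(t,t')=z^{-1-\lfloor(G_{t'}-G_t)/n\rfloor}=z^{-(G_{t'}-G_t+\ell(t,t'))/n},\qquad
d(t,t')=|\phi_t-\zeta(t,t')\phi_{t'}|^2 .
\]
We abbreviate $\ell_t=\ell(0,t)$ and $\psi_t=\zeta(0,t)\phi_t$. The \emph{energy} of
$\phi$ is
\[
\cE=\int_0^\infty e^{-\alpha t}\,\E\,d(0,t)\,dt .
\]
A pair $t<t'$ is an \emph{inversion} if $\ell_{t'}\le\ell_t$. By the definition of the lag,
\begin{equation}\label{eq:lag}
\ell_t+\ell(t,t')=\ell_{t'}+n\one\{\ell_{t'}\le\ell_t\}.
\end{equation}

\subsection{Counting inversions}
Let $s=|1-z|$. In this subsection we assume $s>0$ and put $\delta=\cE/s^2$. Write
$\E_\phi[\,\cdot\,]=\E[|\phi_0|^2\,\cdot\,]$; this is the same process with a different
initial law.

\begin{lemma}\label{lem:inv}
Let $\kappa(t,t')\ge0$ be a measurable random function on $0\le t<t'$. Suppose that
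$\kappa(t,t')\le\Gamma e^{-\alpha t'}$ and
$\int_0^{t'}\kappa(t,t')\,dt\le\Gamma e^{-\alpha t'}$ for a deterministic $\Gamma$. Then
\[
\E_\phi\iint\kappa(t,t')\one\{\ell_{t'}\le\ell_t\}\,dt\,dt'\le C\Gamma\delta .
\]
\end{lemma}
\begin{proof}
On an inversion, Eq.~\eqref{eq:lag} gives $\zeta(0,t)\zeta(t,t')=\bar z\zeta(0,t')$.
Apply the triangle inequality along $\phi_0,\psi_t,\bar z\psi_{t'},\bar z\phi_0$ to get
\[
s^2|\phi_0|^2\le3\big(d(0,t)+d(t,t')+d(0,t')\big).
\]
Integrate against $\kappa$ and take expectations. The first bound on $\kappa$, with
stationarity for the middle term, bounds the integrals of $d(0,t)$ and $d(t,t')$ by
$\Gamma\cE/\alpha$ each. The second bound gives $\Gamma\cE$ for $d(0,t')$.
\end{proof}

\begin{lemma}\label{lem:omega}
Let $\omega=\int_0^\infty e^{-\alpha t}\E_\phi\ell_t\,dt$. Then $\delta\ge1/(Cn)$ and
$\omega\le C\delta\eta_n^{-3}$.
\end{lemma}
\begin{proof}
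Let $p_y=\int_0^1\one\{\ell_t=y\}dt$ and $\bar\ell=\sum_yyp_y$. Two times with equal lags
form an inversion, so Lemma~\ref{lem:inv} with $\kappa=\one\{t'\le1\}$ gives
$\E_\phi\sum_yp_y^2\le C\delta$. At least half the mass of $p$ lies on $y\le2\bar\ell$, so
$\sum_yp_y^2\ge1/(8\bar\ell)$. Since $\E_\phi\bar\ell\le e\omega$, Jensen's inequality yields
\begin{equation}\label{eq:do}
\delta\omega\ge1/C .
\end{equation}
As $\omega\le n/\alpha$, the first claim follows. So does the second when
$\delta>n^{-1/2}$, because then $\omega/\delta\le n^{3/2}/\alpha\le C(n/\log n)^2$.

Suppose that $\delta\le n^{-1/2}$. Let $T=\lceil\frac18\log n\rceil$ and $t_0=0$, and let
$t_1<\dots<t_T$ be the first points of an independent Poisson process of rate $\alpha$.
By Chebyshev's inequality, $t_T>2T/\alpha$ has probability at most $1/T$. The pairs
$(t_l,t_{l+1})$, $1\le l<T$, have total density at most $\alpha^2\le1$. By
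Lemma~\ref{lem:inv} with $\kappa=\one\{t'\le2T/\alpha\}$, the probability under $\E_\phi$
that $t_T\le2T/\alpha$ and one of these pairs is an inversion is at most
$CTe^{2T}\delta$. If none is an inversion, Eq.~\eqref{eq:lag} gives
$\sum_{l=0}^{T-1}\ell(t_l,t_{l+1})=\ell_{t_T}\le n$. The sum never exceeds $nT$, so
\[
\E_\phi\sum_{l=0}^{T-1}\ell(t_l,t_{l+1})\le n\big(2+CT^2e^{2T}\delta\big)\le Cn .
\]
By stationarity, $\E[|\phi_{t_l}|^2\ell(t_l,t_{l+1})]=\alpha\omega$ and
$\E\,d(t_l,t_{l+1})=\alpha\cE\le4\delta$. Minkowski's inequality then gives
$\E(|\phi_{t_l}|-|\phi_0|)^2\le4T^2\delta$. Using
$|\phi_{t_l}|^2\le2|\phi_0|^2+2(|\phi_{t_l}|-|\phi_0|)^2$, we obtain
$T\alpha\omega\le Cn+8nT^3\delta\le Cn$. Hence $\omega\le Cn/\log n$, and
Eq.~\eqref{eq:do} gives $\omega\le C\delta\omega^2\le C\delta\eta_n^{-3}$.
\end{proof}

\begin{lemma}\label{lem:inc}
Let $0<\eta\le1/2$ and let $h$ be uniform on $[\eta,2\eta]$, independent of the process. Then
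\[
\int_{2\eta}^\infty e^{-\alpha t}\,\E_\phi\min\{1,\eta(\ell_t-\ell_{t-h})_+\}\,dt
\le C(\delta/\eta+\eta^2\omega).
\]
\end{lemma}
\begin{proof}
Let $J=\lceil1/\eta\rceil$, so that $Jh\le3$. Call $t$ \emph{clean} if
$\ell_{t+jh}>\ell_t$ for $1\le j\le J$. At a point $x>0$, the densities of
$h,2h,\dots,Jh$ sum to at most $\eta^{-1}\sum_{x/(2\eta)\le j\le x/\eta}1/j\le2/\eta$.
A union bound and Lemma~\ref{lem:inv} with
$\kappa=2\eta^{-1}e^{-\alpha t}\one\{t'\le t+3\}$ show that the times that are not clean
contribute at most $C\delta/\eta$.

For $y\in\{1,\dots,n\}$, let $O_y$ be the set of clean $t\ge2\eta$ with
$\ell_{t-h}<y\le\ell_t$. The sets $O_y+jh$, $0\le j<J$, lie in $\{t:\ell_t\ge y\}$. They
are disjoint: if $t\in O_y$ and $1\le j<J$, then $\ell_{t+(j-1)h}\ge y$, so
$t+jh\notin O_y$. Therefore
\[
Je^{-3}\int_{O_y}e^{-\alpha t}dt\le\int_0^\infty e^{-\alpha t}\one\{\ell_t\ge y\}\,dt .
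\]
A clean $t\ge2\eta$ belongs to exactly $(\ell_t-\ell_{t-h})_+$ of the sets $O_y$. Summing
over $y$ shows that the clean times contribute at most $e^3\eta\omega/J\le e^3\eta^2\omega$.
\end{proof}

Lemma~\ref{lem:inv} does not apply directly to inversions that start just before a leak,
since these starting times have no density along the path. The next lemma bounds them.

\begin{lemma}\label{lem:leak}
We have
\[
\Delta:=\int_0^\infty e^{-\alpha t}\,\E_\phi\sum_{i=1}^{N_t}
\one\{\ell_t<\ell_{\sigma_i-}\}\,dt\le C\delta/\eta_n .
\]
\end{lemma}
\begin{proof}
Write $\Delta=\sum_{m\ge1}\Delta_m$, where, with $\tau_i=\sigma_{i+m-1}$,
\[
\Delta_m=\E_\phi\sum_{i\ge1}\int_{\tau_i}^{\tau_{i+1}}
e^{-\alpha t'}\one\{\ell_{t'}<\ell_{\sigma_i-}\}\,dt' .
\]
We claim that, for every $\eta>0$,
\begin{equation}\label{eq:Dm}
\Delta_m\le C\big(\delta/\eta+u^m(\eta+\eta^2\omega)\big).
\end{equation}
Since $u+\alpha=1$, both $e^{-\alpha\tau_i}$ and
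$\int_{\tau_i}^{\tau_{i+1}}e^{-\alpha t'}dt'$ have conditional mean
$u^{m-1}e^{-\alpha\sigma_i}$ given the process up to $\sigma_i$. Hence
$\Delta_m\le u^m/\alpha$, which proves the claim for $\eta>1/2$. For $\eta\le1/2$, the same
computation bounds the terms with $\sigma_i\le2\eta$ by $2\eta u^m$.

For the other terms, take $h$ as in Lemma~\ref{lem:inc}. If
$\ell_{t'}<\ell_{\sigma_i-}$, then either $\ell_{t'}\le\ell_{\sigma_i-h}$, or $\ell_{t'}$
lies in $I_i=\{y\in\mathbb Z:\ell_{\sigma_i-h}<y<\ell_{\sigma_i-}\}$.

\emph{First case.} Each $t'$ lies in at most one interval $[\tau_i,\tau_{i+1})$. After
averaging over $h$, Lemma~\ref{lem:inv} applies with
$\kappa(t,t')=\eta^{-1}e^{-\alpha t'}\one\{\eta\le\sigma_i-t\le2\eta\}$ for that $i$, and
with $\Gamma=1/\eta$. The contribution is at most $C\delta/\eta$.

\emph{Second case.} Let
$p_{i,y}=\int_{\tau_i}^{\tau_{i+1}}e^{-\alpha(t-\tau_i)}\one\{\ell_t=y\}dt$. The
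contribution is $\E_\phi\sum_{i:\sigma_i>2\eta}e^{-\alpha\tau_i}\sum_{y\in I_i}p_{i,y}$.
From $p\le p^2/\eta+\eta$ and $\sum_yp_{i,y}\le1/\alpha$ we get
\[
\sum_{y\in I_i}p_{i,y}\le\eta^{-1}\sum_yp_{i,y}^2+\alpha^{-1}\min\{1,\eta|I_i|\}.
\]
Expanding the squares gives
$\sum_ie^{-\alpha\tau_i}\sum_yp_{i,y}^2=2\iint\kappa\,\one\{\ell_t=\ell_{t'}\}\,dt\,dt'$.
Here $\kappa(t,t')=e^{-\alpha t'}e^{-\alpha(t-\tau_i)}$ if $\tau_i\le t<t'<\tau_{i+1}$ for
some $i$, and $\kappa=0$ otherwise. By Lemma~\ref{lem:inv} with $\Gamma=1/\alpha$, the
squares contribute at most $C\delta/\eta$. For the remaining term, conditioning at
$\sigma_i$ and the compensation formula give
\[
\E_\phi\sum_{i:\sigma_i>2\eta}e^{-\alpha\tau_i}\min\{1,\eta|I_i|\}
\le u^m\int_{2\eta}^\infty e^{-\alpha t}\,\E_\phi\min\{1,\eta(\ell_t-\ell_{t-h})_+\}\,dt .
\]
Lemma~\ref{lem:inc} now proves Eq.~\eqref{eq:Dm}.

Take $\eta=m^2\eta_n$ in Eq.~\eqref{eq:Dm} and sum over $m$. This gives
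$\Delta\le C(\delta/\eta_n+\eta_n+\eta_n^2\omega)$. By Lemma~\ref{lem:omega},
$\eta_n^2\omega\le C\delta/\eta_n$ and $\eta_n^2\le C/n\le C\delta$, which completes the proof.
\end{proof}

\subsection{The energy inequality}

\begin{lemma}\label{lem:energy}
If $k_1$ is small enough in terms of $\theta$, then
$\re\langle\phi,\phi-K\phi\rangle\ge\alpha\cE/4$.
\end{lemma}
\begin{proof}
Let $\E'$ refer to the process with the same initial law and with the leak rate raised
from $u$ to $1$. Its density with respect to the original process on $[0,t]$ is
$u^{-N_t}e^{-\alpha t}$. For a bounded adapted right-continuous step process $Z$, the
compensation formula under $\E'$ therefore gives
\begin{equation}\label{eq:tilt}
\int_0^\infty e^{-\alpha t}\,\E[Z_t\one\{N_t=j\}]\,dt=u^j\,\E'Z_{\sigma_{j+1}-}.
\end{equation}
For $j\ge0$ and $0\le i<j$, put
\[
\Psi_j=\psi_{\sigma_{j+1}-},\quad U_j=\Psi_j-\phi_0,\quad
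\chi_{ij}=\one\{\ell_{\sigma_{j+1}-}<\ell_{\sigma_{i+1}-}\},\quad
w_{ij}=\epsilon u^iv^{j-i-1}.
\]
By Eq.~\eqref{eq:tilt} and stationarity,
\begin{equation}\label{eq:sums}
\sum_ju^j\E'|U_j|^2=\cE,\qquad \sum_ju^j\E'|\Psi_j|^2=\frac1\alpha,\qquad
\sum_{i<j}u^j\E'\big[|\phi_0|^2\chi_{ij}\big]=\Delta .
\end{equation}
Since $\sum_ju^j=1/\alpha$, the first two identities imply
$\sum_ju^j\re\E'[\bar\phi_0U_j]=-\cE/2$.

\emph{An exact identity.} Eqs.~\eqref{eq:F} and \eqref{eq:tilt} give
$\langle\phi,F\phi\rangle=\sum_jv^j\E'[\bar\phi_0\Psi_j]$. Let $Y_i$ be the state at which
the $i$th leak lands, before any instant moves. Compensation and stationarity give
\[
\langle\phi,\hat BF\phi\rangle
=\frac\alpha u\,\E\sum_{i\ge1}e^{-\alpha\sigma_i}\bar\phi_{\sigma_i-}F\phi(Y_i).
\]
Expand $F\phi(Y_i)$ by Eq.~\eqref{eq:F} and the strong Markov property. The number of
moves after this leak and up to time $t$ is $G_t-G_{\sigma_i-}-1$, and
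\[
1+\Big\lfloor\frac{G_t-G_{\sigma_i-}-1}n\Big\rfloor
=\frac{G_t+\ell_t}n-\frac{G_{\sigma_i-}+\ell_{\sigma_i-}}n
+\one\{\ell_t<\ell_{\sigma_i-}\}.
\]
Thus
\[
\langle\phi,\hat BF\phi\rangle=\frac\alpha u\int_0^\infty e^{-\alpha t}\,
\E\sum_{i=1}^{N_t}(v/u)^{N_t-i}\,\bar\psi_{\sigma_i-}\psi_t\,
z^{-\one\{\ell_t<\ell_{\sigma_i-}\}}\,dt .
\]
Applying Eq.~\eqref{eq:tilt} and shifting $i$ by one, we get
\begin{equation}\label{eq:form}
\langle\phi,K\phi\rangle=\alpha\,\E'\Big[\sum_jv^j\bar\phi_0\Psi_j
-\sum_{i<j}w_{ij}\bar\Psi_i\Psi_jz^{-\chi_{ij}}\Big].
\end{equation}
Now write $z^{-\chi}=1-\chi(1-\bar z)$, and substitute $\Psi_j=\phi_0+U_j$ in the terms
without $\chi$. The weights satisfy $\sum_{i:i<j}w_{ij}=v^j-u^j$ and
$\sum_{j:j>i}w_{ij}=\epsilon u^i/\alpha_c$. It follows that
\begin{equation}\label{eq:identity}
\frac1\alpha\re\langle\phi,\phi-K\phi\rangle
=\Big(1-\frac\epsilon{\alpha_c}\Big)\frac\cE2
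+\sum_{i<j}w_{ij}\re\E'\big[\bar U_iU_j-\chi_{ij}(1-\bar z)\bar\Psi_i\Psi_j\big].
\end{equation}

\emph{The error terms.} We have $\re(1-\bar z)=s^2/2$ and $s\le2$. So the last sum is at
least $-3\Sigma_1-\Sigma_2$, where
\[
\Sigma_1=\sum_{i<j}w_{ij}\E'|U_i||U_j|,\qquad
\Sigma_2=\sum_{i<j}w_{ij}\E'\Big[\chi_{ij}\big(s^2|\phi_0|^2+s|\phi_0|(|U_i|+|U_j|)\big)\Big].
\]
Since $w_{ij}=(\epsilon/v)\,q^{j-i}u^{i/2}u^{j/2}$, Eq.~\eqref{eq:q} and the
Cauchy--Schwarz inequality give $\Sigma_1\le C\epsilon\cE$.

If $s=0$, then $\Sigma_2=0$. Otherwise choose an integer $1\le L\le C\log n$ with
$\sum_{j>L}jq^j\le1/n$. We have $w_{ij}\le\epsilon v^{j-1}$, and
$\E'|\phi_0||U_i|\le u^{-j/2}\sqrt\cE$ for $i\le j$. Also $s^2\le Cn\cE$ by
Lemma~\ref{lem:omega}. The terms of $\Sigma_2$ with $j>L$ therefore total at most
\[
C\epsilon\,(s^2+s\sqrt\cE)\sum_{j>L}jq^j\le C\epsilon\cE .
\]
Next, $\eta_n\log n$ is bounded, so $\epsilon L\le Ck_1$. For $j\le L$ this gives
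$w_{ij}\le\epsilon u^{j-1}e^{\epsilon L/u}\le C\epsilon u^j$. By Eq.~\eqref{eq:sums} and
Lemma~\ref{lem:leak}, the terms with $j\le L$ total at most
\[
C\epsilon\sum_{i<j\le L}u^j\E'\big[s^2|\phi_0|^2\chi_{ij}+|U_i|^2+|U_j|^2\big]
\le C\epsilon(s^2\Delta+L\cE)\le Ck_1\cE .
\]
The right side of Eq.~\eqref{eq:identity} is thus at least $(1/2-Ck_1)\cE$.
\end{proof}

\subsection{Convergence below the threshold}\label{sec:proofa}
\begin{proof}[Proof of Theorem~\ref{thm:formal}(a)]
Let $A,B$ now come from a problem, and suppose that $\spr(M_n)\ge\varrho$. At discount
zero, $M_n=\alpha\diag(b)$ has spectral radius at most $1-\theta<\varrho$. By continuity,
at some discount $\gamma_1\in(0,\gamma]$ there are $f\ne0$ and $|z|=1$ with
$M_nf=\varrho zf$. Put $g=\gamma_1\varrho^{-1/n}$. Then $g\le\gamma/\varrho$, so
$1-g\ge(1-\gamma)/2$.

At this discount $Hf=b\phi$, where $\phi=\alpha f-\gamma_1\epsilon\hat Bf$ on $S$. By
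Eq.~\eqref{eq:rec},
$\varrho zf=(\gamma_1P_c)^nf+\sum_{m<n}(\gamma_1P_c)^m(b\phi)$. Since $g<1$, we can
iterate this identity to get
\[
f=\sum_{m\ge0}(\varrho z)^{-1-\lfloor m/n\rfloor}(\gamma_1P_c)^m(b\phi).
\]
In particular $S\ne\emptyset$ and $\phi\ne0$. Substituting into the definition of $\phi$ gives
\begin{equation}\label{eq:eig}
\phi=\sum_{m\ge0}z^{-1-\lfloor m/n\rfloor}
\big(\xi_m\alpha I-\xi_m'\epsilon g\hat B\big)(gA+vgB)^m(b\phi)\quad\text{on }S,
\end{equation}
where $\xi_m=\varrho^{m/n-1-\lfloor m/n\rfloor}$ and $\xi'_m=\varrho^{1/n}\xi_m$ both lie in
$[1,1/\varrho]$.

We remove the factor $g$ by passing to the double cover $\mathcal X\times\{\pm1\}$. Define
\[
\tilde A\big((x,\varsigma),(y,\varsigma')\big)
=gA(x,y)\one\{\varsigma=\varsigma'\}+\frac{(1-g)(1-b(x))}{2|\mathcal X|},
\]
and define $\tilde B$ in the same way from $B$, with $b(x)$ in place of $1-b(x)$. This pair
satisfies the assumptions of Section~\ref{sec:process} and has the same excess. On
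functions that are odd in $\varsigma$, it acts as $gA,gB$. Replace $\phi$ by its odd
extension $\varsigma\phi(x)$, normalized so that $\langle\phi,\phi\rangle=1$, and let $K$,
$\cE$ and $\Psi_j$ refer to the double cover.

Eq.~\eqref{eq:eig} differs from $\phi=K\phi$ only through the factors $\xi_m,\xi'_m$. Take
absolute values term by term, and use the computation of Eq.~\eqref{eq:form} with $|\phi|$
and $z=1$. This gives
\[
|\langle\phi,\phi-K\phi\rangle|\le(\varrho^{-1}-1)\,\alpha\,
\E'\Big[\sum_jv^j|\phi_0||\Psi_j|+\sum_{i<j}w_{ij}|\Psi_i||\Psi_j|\Big]\le Ck_2(1-\gamma).
\]
The last step uses Cauchy--Schwarz with Eqs.~\eqref{eq:q} and \eqref{eq:sums}, as for
$\Sigma_1$.

On the other hand, with probability $1-g$, independently of the past, the first leak lands
at a uniformly random point of the double cover. The dynamics commute with the sign flip
and $\phi$ is odd. So, given this event and $X_0$, the variable $\Psi_1$ has mean zero. Hence
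\[
\cE\ge u\,\E'|\Psi_1-\phi_0|^2\ge u(1-g)\ge\theta(1-\gamma)/2 .
\]
Lemma~\ref{lem:energy} now gives $\theta^2(1-\gamma)/8\le Ck_2(1-\gamma)$, which is false
for small $k_2$.
\end{proof}

\subsection{Divergence above the threshold}\label{sec:proofb}
\begin{proof}[Proof of Theorem~\ref{thm:formal}(b)]
We may assume that $n$ is large in terms of $\theta$, since increasing $k_3$ makes the claim
vacuous for the remaining $n$.

\emph{Gates.} A \emph{gate} with parameter $b\in(0,1)$ is a state whose two actions lead to
successors $y$ and $y'$, with $\pi=(1-b,b)$ and $\mu=(1-\iota,\iota)$. For small $\iota$, the
first action has $\mu\rho=\mu c=1-b$. The second has $\mu\rho=ub+\alpha_\rho\bar\rho\iota$
and $\mu c=vb+\alpha_c\bar c\iota$. In the limit $\iota\to0$ we obtain Eq.~\eqref{eq:AB},
where $A$ puts mass $1-b$ on $y$ and $B$ puts mass $b$ on $y'$. The spectral radius is
continuous, so it suffices to work in this limit. A \emph{delay} is a state with $\pi=\mu$
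and a single successor; it corresponds to $b=0$.

Fix $z$ with $|z|\ge1$. A \emph{profile} is a function $W:\mathbb Z\to\mathbb C$ with
$W(\tau+n)=zW(\tau)$. Suppose that every state $x$ carries a profile, not all of them zero,
such that for $1\le\tau\le n$
\begin{equation}\label{eq:profile}
W_x(\tau)=\gamma(1-b)W_y(\tau-1)+\gamma bvW_{y'}(\tau-1)
+b\big(\alpha W_x(0)-\gamma\epsilon W_{y'}(0)\big).
\end{equation}
If a successor is random, its profile is replaced by the mean. With $f(x)=W_x(0)$,
Eq.~\eqref{eq:rec} gives $W_x(\tau)=M_\tau f(x)$ for $0\le\tau\le n$. Hence $f\ne0$ and
$M_nf=zf$.

Since $z\ne\alpha b$, Eq.~\eqref{eq:profile} at $\tau=n$ determines $W_x(0)$, and then all of
$W_x$, linearly from the profiles of the successors. An acyclic network of gates and delays,
with one entry state and one exit, therefore defines an $n\times n$ matrix
$\mathcal T(z,\gamma)$. It maps the exit profile to the entry profile and is continuous in
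$(z,\gamma)$.

\emph{Closing the loop.} It suffices to find a network with $\spr\mathcal T(-1,1)>1$. Indeed,
we can then choose $z<-1$ and $\gamma<1$ such that $\mathcal T(z,\gamma)W=\Lambda W$ with
$W\ne0$ and $|\Lambda|>1$. For large $k$, the number $1/\Lambda$ is a convex combination of
the powers of $\xi=\exp(2\pi\sqrt{-1}/k)$. So $\E\,\xi^J=1/\Lambda$ for some random
$J\in\mathbb Z_k$. Take $k$ copies of the network, and redirect each transition into the exit
of copy $i$ to the entry of copy $i+J$. Give copy $i$ the profiles generated by the exit
profile $\xi^iW$. Its entry then carries $\xi^i\Lambda W$, and
$\E[\xi^{i+J}\Lambda W]=\xi^iW$. Thus Eq.~\eqref{eq:profile} holds at every state, and $z$ is
an eigenvalue of $M_n$.

\emph{Coordinates.} From now on $z=-1$ and $\gamma=1$. A delay shifts a profile by one step.
This shift has order $2n$, so chains of delays realize every shift. For a finitely supported
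$p:\mathbb Z\to\mathbb R$, let $|p|=\sum_ip(i)$ and define the profile
\[
\hat p(\tau)=\sum_ip(i)(-1)^{\lfloor(\tau-1-i)/n\rfloor}.
\]
Sites in $[\tau-n,\tau-1]$ enter $\hat p(\tau)$ with sign $+$, and sites in $[\tau,\tau+n-1]$
with sign $-$. Let $e_j$ be the unit mass at $j$. Give the two successors of a gate the
profiles $\hat p(\cdot+j+1)$ and $\hat p'(\cdot+j+1)$, and shift the resulting profile to
$W_x(\cdot-j)$. By Eq.~\eqref{eq:profile}, we obtain the profile of
\begin{equation}\label{eq:gate}
\mathsf G_{j,b}(p,p')=q+he_j,\qquad q=(1-b)p+bvp',\qquad
h=\frac{b\big(\alpha\hat q(j)-\epsilon\hat p'(j+1)\big)}{1+\alpha b}.
\end{equation}

\emph{The network.} Put
\[
N=\Big\lfloor\Big(\frac{\theta n}{4\log n}\Big)^{1/3}\Big\rfloor,\qquad
b=N^{-3},\qquad b'=N^{-2},\qquad m=\lfloor n/2\rfloor .
\]
For large $n$ we have $N+1\le n-m$, $e^{-\alpha_cbm}\le1/n\le N^{-3}$ and $N^{-2}\le C\eta_n$.
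Start from $p^0=e_{-1}$. Stage $j\ge0$ computes
\[
q_0=p^j,\qquad q_l=\mathsf G_{j+l,b'}(q_{l-1},q_{l-1})\quad(1\le l\le N),\qquad
p^{j+1}=\mathsf G_{j,b}(p^j,q_N).
\]
The network consists of stages $0,\dots,2n-1$. Stages $j$ and $j+2n$ act identically on
profiles, so $\mathcal T(-1,1)^k\hat p^0=\hat p^{2nk}$ for all $k\ge0$. By Eq.~\eqref{eq:gate},
\[
p^{j+1}=\kappa_0p^j+\nu^j,\qquad \kappa_0=1-b+bv(1-\alpha_cb')^N\in[0,1-\alpha_cb],
\]
where $\nu^j$ is supported on $[j,j+N]$. We prove by induction that
\begin{equation}\label{eq:ind}
\nu^j\ge0,\qquad \sum_{i>j}\nu^j(i)\le N^{-4}|p^j|,\qquad |p^{j+1}|\ge(1+N^{-6})|p^j| .
\end{equation}

Assume this for all indices below $j$. Then $p^j\ge0$, and by linearity we may scale so that
$|p^j|=1$. The mass of $p^j$ on $[j,\infty)$ comes from at most $N$ earlier stages, so it is
at most $N^{-3}$. Its mass on $(-\infty,j-m)$ is zero if $j<m$, and otherwise at most
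$\kappa_0^m|p^{j-m}|\le N^{-3}$. Thus all but $2N^{-3}$ of the mass lies in $[j-m,j-1]$. In
particular,
\begin{equation}\label{eq:eval}
\hat p^j(j)=1+O(N^{-3}).
\end{equation}

The inner gates give $q_l=(1-\alpha_cb')q_{l-1}+h_le_{j+l}$. So $q_{l-1}$ is $p^j$ times a
factor in $[0,1]$, plus new mass on $[j+1,j+l-1]$. Every site in $[j-m,j+l-1]$ has sign $+$
both at $\tau=j+l$ and at $\tau=j+l+1$. At these two points, therefore,
$\hat q_{l-1}(\tau)=|q_{l-1}|+O(N^{-3})$. Recall that $\alpha-\epsilon=\alpha_c$. As long as
$0\le|q_{l-1}|\le2$, Eq.~\eqref{eq:gate} gives
\[
h_l=\alpha_cN^{-2}|q_{l-1}|+O(N^{-4}),\qquad |q_l|=|q_{l-1}|+O(N^{-4}).
\]
By induction on $l\le N$, we get $|q_l|=1+O(N^{-3})$ and $h_l=\alpha_cN^{-2}+O(N^{-4})>0$.
The new mass in $q_N$ is
\[
\sum_{l=1}^N(1-\alpha_cb')^{N-l}h_l=\frac{\alpha_c}N+O(N^{-2})
\in\Big[\frac{\alpha_c}{2N},\frac1N\Big].
\]
It enters $\nu^j$ with the factor $bv$, which proves the second part of Eq.~\eqref{eq:ind}.
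This mass lies in $[j+1,j+N]$, where the sign at $\tau=j+1$ is negative. As $q_N\ge0$,
\[
\hat q_N(j+1)\le1-\alpha_c/N+CN^{-3}.
\]
At the last gate of the stage, $q=(1-b)p^j+bvq_N$ satisfies $|q|=1-\alpha_cb+O(N^{-6})$, and
$\hat q(j)=1+O(N^{-3})$ by Eq.~\eqref{eq:eval}. Hence
\[
h\ge b\big(\alpha_c+\epsilon\alpha_c/N-CN^{-3}\big)>0,\qquad
|p^{j+1}|=|q|+h\ge1+\epsilon\alpha_cN^{-4}-CN^{-6}.
\]
Since $\epsilon\ge k_3\eta_n\ge k_3N^{-2}/C$, a large $k_3$ completes the induction.

Undoing the scaling, Eqs.~\eqref{eq:ind} and \eqref{eq:eval} give
$\|\hat p^j\|_\infty\ge\frac12(1+N^{-6})^j$ for all $j$. Therefore
$\spr\mathcal T(-1,1)>1$.
\end{proof}

\subsection{The exact sup-norm modulus}\label{sec:supproof}
\begin{proof}[Proof of Proposition~\ref{prop:sup}]
The coverage assumption says that $0\le b(x)\le1-\beta$. Let $Z_m=M_m-(I-D)$. By
Eqs.~\eqref{eq:rec} and \eqref{eq:AB}, $Z_1=\gamma P_\rho$ and
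\[
Z_{m+1}=\gamma A\,(I-\lambda D+\lambda Z_m)+\gamma B\,(uI-\lambda vD+\lambda vZ_m).
\]
Each $g_m$ is affine. The two expressions maximized in the definition of $g_{m+1}$ are
therefore convex in $b'$, and their maxima over $[0,1-\beta]$ are attained at the endpoints.
By induction, row $x$ of $Z_m$ has $\ell_1$ norm at most $g_m(b(x))$. Adding the diagonal term
$\alpha b(x)$ proves the upper bound.

For the lower bound, take a binary tree of depth $n$ with absorbing on-policy leaves. Its
internal nodes are the limiting gates of Section~\ref{sec:proofb}, or delays to the first
child when the parameter is $0$. Give the root a parameter that maximizes $\alpha b+g_n(b)$.
For $m\ge1$, give the two children of a node of height $m+1$ the two maximizers in the
definition of $g_{m+1}$. The row of $Z_m$ at a node of height $m$ is supported on its strict
descendants. So the terms in each triangle inequality above have disjoint supports, and
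equality holds at the root. The gates with small $\iota>0$ have excess $b-\iota\le1-\beta$, so
they satisfy the coverage assumption, and they approach this value as $\iota\to0$.
\end{proof}

\end{document}
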